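\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcounter{algoctr}
\newenvironment{algo}{\begin{list}{\arabic{algoctr}.}{\usecounter{algoctr}
  \setlength{\parsep}{0pt}\setlength{\itemsep}{1pt}}}{\end{list}}
\newcommand{\algitem}[1]{\item\hspace*{#1 em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\smp}{\{-1,+1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Harmonic Sieve for Read-$k$ Oblivious Branching Programs\\ with a Known Schedule}
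\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a membership query algorithm that agnostically learns read-$k$ oblivious branching programs of width $W$ on $n$ inputs, under any product distribution, in time $(2nW/\epsilon)^{2^{O(k)}}$. This is polynomial for every fixed $k$. The learner is told the sequence in which the variables are read, and its hypothesis is a Boolean circuit. The programs may be deterministic, probabilistic or quantum (with $W=4^q$ for $q$ qubits), while the learner is classical and nonadaptive. The same method learns, in polynomial time, deterministic automata with a fixed number of heads and head reversals, with no knowledge of how the heads move. As a result, the terms in Jackson's theorem on learning DNF can be replaced by programs or automata of these kinds. Assuming subexponentially quantum-secure pseudorandom functions in $\mathrm{NC}^1$, even a quantum learner needs a restriction on the distribution and cannot run in time polynomial in $k$.
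\end{abstract}

\section{Introduction}

In this paper we show how to learn a computation that uses logarithmic memory and looks at each input bit a bounded number of times, in a known but otherwise arbitrary sequence. The algorithm uses membership queries, works under product distributions, and makes no assumption on the labels.

Our starting point is the Harmonic Sieve of Jackson \cite{j97}, which learns DNF under the uniform distribution. Its inner algorithm, due to Goldreich and Levin \cite{gl89,km93}, finds a parity correlated with a given function, and its outer algorithm boosts. Bshouty and Jackson \cite{bj99} ran the inner algorithm on quantum examples. Jackson, Tamon and Yamakami \cite{jty02} lowered its query cost with the quantum algorithm of Adcock and Cleve \cite{ac02}. They also used the fact that the sampling steps are oblivious, so that one sample can serve all boosting stages. These changes leave the class of learnable functions as it was, since the inner algorithm still detects only correlation with a parity. We use obliviousness to make the inner algorithm detect much more.

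An \emph{oblivious branching program} reads its variables in a fixed sequence, its \emph{schedule}, and remembers one of $W$ states between steps. It is \emph{read-$k$} if no variable occurs more than $k$ times in the schedule. A term or a parity is a read-once program of width two. Read-once programs with a known order can be learned as automata \cite{a87,gg95}; see also \cite{gkm12}. A fixed number of passes in the \emph{same} order can be handled with multiplicity automata \cite{bbbkv00}. On the quantum side, Bakshi et al.\ \cite{bakshi} give an improper agnostic learner for matrix product states, which are the analogue of read-once programs.

All of these methods need the target, viewed as a matrix indexed by prefixes and suffixes of the input, to have low rank. A second pass in a different order destroys this property. For example, let a bounded-degree expander be the union of two edge-disjoint Hamiltonian paths. The parity of the products $z_uz_v$ over its edges has a read-twice program of width four. Every balanced cut contains an induced matching of linear size, so the usual discrepancy bound for inner product makes this function almost orthogonal to every parity and to every polynomial-width read-once oblivious program. Lower bounds for the read-$k$ model have long been known \cite{am88,bns92}, but its algorithmic theory is much weaker. For instance, the pseudorandom generator of Gurjar and Volk \cite{gv20}, which is also given the schedule, has seed length $\tilde O(n^{1-1/2^{k-1}})$. Karchmer \cite{k23} turns multiparty communication arguments into agnostic learners, but these take exponential time. We know of no earlier polynomial-time learner for read-twice oblivious programs, even with a known schedule, noiseless labels and the uniform distribution.

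Our main result (Theorem~\ref{thm:main}) is an agnostic learner for every fixed $k$. Given the schedule and a membership oracle for an arbitrary Boolean function, it finds a circuit whose error under a product distribution exceeds that of the best width-$W$ program by at most $\epsilon$. It takes time
\[
        (2nW/\epsilon)^{2^{O(k)}}.
\]
For polynomial $W$ and $1/\epsilon$, this is polynomial when $k$ is fixed and $2^{n^{o(1)}}$ when $k=o(\log n)$. The result includes quantum programs on $O(\log n)$ qubits and read-$k$ formulae with known wiring and unknown gates. Theorem~\ref{thm:heads} gives a similar learner for deterministic multihead automata with boundedly many heads and reversals. There the movement of the heads is unknown and may depend on the input. With these as inner algorithms, the Sieve learns disjunctions and majorities of polynomially many such programs or automata (Theorem~\ref{thm:sieve}). DNF is the case in which each program is a term. Our exponents are large, and we do not improve the known bounds for DNF itself.

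The proof is by induction on $k$. Order the variables by the time at which they are last read, and cut the input into a prefix $x$ and a suffix $y$. The program is then a short sum of products of two factors. One factor depends only on $y$. The other, for each fixed $x$, is a read-$(k-1)$ program in $y$. This suggests running the read-$(k-1)$ learner for each of the exponentially many $x$. If that learner is oblivious, all these runs ask about the same suffixes, and the hypothesis can carry out the one run it needs after seeing $x$. The answers for that run come from a description built at the preceding cut.

Two earlier ideas enter here. Truncating at successive cuts and adding up the errors is the method used for matrix product states \cite{cramer,bakshi}. Running a nonadaptive learner at prediction time, with a shared seed and on predicted labels, is the basis of Gheorghiu's Cartesian grid \cite{g26} for DNF and $\mathrm{AC}^0$. The cost of that grid is exponential in its number of blocks. Our task is to pass through $n$ cuts at polynomial cost when the rank at a cut is exponential. We do so with operators that have low rank separately for each suffix, and we show that a product of $n$ of them can be evaluated efficiently.

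Finally, we adapt standard cryptographic arguments to show that the restrictions on the distribution and on $k$ cannot be dropped, even with quantum membership queries.

\section{Preliminaries}

Throughout, $\mu$ is a product distribution on $\zo^n$ from which the learner can draw unlabeled samples. Coordinates that are constant under $\mu$ are ignored in the analysis. The inner product $\ip{g}{g'}=\Exp_\mu[gg']$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\mu$ or to the appropriate marginal. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the operator norm. We set $\sign(0)=1$ and write $[a]_B$ for the point of $[-B,B]$ nearest to $a$. Note that
\begin{equation}\label{eq:clip}
        |a-[a]_B|\le a^2/B .
\end{equation}
The notation $\poly$ always stands for a polynomial whose degree and coefficients are absolute constants. Accuracy and confidence parameters lie in $(0,1)$.

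A \emph{class} is a set $\cC$ of functions $\zo^n\to[-1,1]$. It defines the seminorm
\[
        \|g\|_\cC=\sup_{\phi\in\cC}|\ip{g}{\phi}|\ \le\ \|g\|_1 .
\]
An algorithm \emph{agnostically learns} $\cC$ if, given a membership oracle for any $f:\zo^n\to\smp$, it outputs with probability at least $1-\delta$ a Boolean circuit $h$ with
\[
        \Pr_\mu[h\ne f]\le\inf_{\phi\in\cC}\frac{1-\ip{f}{\phi}}{2}+\epsilon .
\]
When $\phi$ is the expected $\pm1$ output of a program, the fraction is the error probability of that program. The running time includes writing down $h$.

\paragraph{Programs.}
A schedule is a sequence $\pi=(i_1,\ldots,i_\ell)$ of indices in $[n]$. A \emph{bounded program} of width $W$ with schedule $\pi$ consists of real $W\times W$ matrices $M_0$ and $M_t(0),M_t(1)$ for $1\le t\le\ell$. On input $z$ it computes a specified entry of
\[
        M_0\,M_1(z_{i_1})\cdots M_\ell(z_{i_\ell}).
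\]
We require that every product of consecutive factors, for every choice of bits, have all its entries in $[-1,1]$. Let $\cB(\pi,W)$ be the class of functions so computed.

Deterministic and probabilistic programs are of this form. Use their stochastic transition matrices, and multiply the last factor by a matrix whose first column lists the outputs and whose other columns vanish. A quantum program keeps $q$ qubits, applies at step $t$ a channel selected by $z_{i_t}$, and finally measures its first qubit. Represent a channel $\Phi$ by the real matrix with entries $2^{-q}\tr(\tau\,\Phi(\sigma))$, where the row index $\sigma$ and the column index $\tau$ are Pauli operators. Composition becomes matrix multiplication. The entries lie in $[-1,1]$ because channels do not increase the trace norm. Let $M_0$ represent the channel that resets the qubits to the initial state. Then the $(I,Z_1)$ entry of the product is the expected output, which therefore belongs to $\cB(\pi,4^q)$.

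\paragraph{Oblivious learners.}
An \emph{oblivious $(\eta,L)$-learner} for $\cC$ has oracle access to a function $g:\zo^n\to[-1,1]$. It draws a \emph{seed}, made of random bits and unlabeled samples. From the seed alone it computes a list of query points. From the seed and the answers it deterministically computes a circuit for a rational-valued function $w$ with $|w|\le L$. For every $g$, the expectation over the seed must satisfy
\begin{equation}\label{eq:learner}
        \Exp\ip{g}{w}\ge\|g\|_\cC-\eta .
\end{equation}
If $w$ is always $\pm1$-valued, we speak of a \emph{strong} oblivious learner of \emph{accuracy} $\eta$. The \emph{cost} of a learner is its worst-case running time over all seeds and answers. It bounds the seed length, the number of queries and the size of the output.

Answers are truncated to a number of binary digits chosen by the learner. Keeping $d$ digits changes the two sides of (\ref{eq:learner}) by at most $(L+1)2^{-d}$ in total. We analyze each learner on the truncated function and add this error at the end. All other arithmetic is exact.

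If $X$ is an unbiased estimate of a number $b$, with standard deviation at most $\eta$, then $b\sign(X)\ge|X|-|X-b|$ gives
\begin{equation}\label{eq:mean}
        \Exp[b\sign(X)]\ge|b|-\eta .
\end{equation}
So a class of constant functions has a strong oblivious learner of cost $\poly(n,1/\eta)$: output the sign of the mean of $g$ on $\lceil\eta^{-2}\rceil$ random points. This also covers every class on zero variables.

\section{An oblivious boosting algorithm}

The weak learner of the next section has a large bound $L$, while the induction needs $\pm1$ hypotheses. The following form of distribution-specific agnostic boosting \cite{kk09,f10} bridges the two and keeps the queries oblivious.

\begin{lemma}\label{lem:boost}
Let $L$ and $1/\eta$ be positive integers. If $\cC$ has an oblivious $(\eta,L)$-learner of cost $S$, then it has a strong oblivious learner of accuracy $4\eta$ and cost $\poly(n,S,L,1/\eta)$.
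\end{lemma}

\begin{proof}
Put $\alpha=\eta/(L+1)^2$ and let $R$ be the least power of two with $R\ge1/(\alpha\eta)$. Start with $H_0=0$. For $t=0,\ldots,R-1$, run the given learner with a fresh seed on $(g-H_t)/2$ to obtain $w_t$, and set
\[
        h_t=\sign(H_t),\qquad H_{t+1}=[H_t+\alpha(w_t-h_t)]_1 .
\]
Output $h_t$ for a uniformly random $t$. The query points depend only on the seeds. Each $w_t$ has size at most $S$, so the cost is as stated.

Conditioned on $H_t$, we have
\[
\Exp\ip{g-H_t}{w_t-h_t}
 \ge\|g-H_t\|_\cC-2\eta+\|H_t\|_1-\ip{g}{h_t}
 \ge\|g\|_\cC-\ip{g}{h_t}-2\eta .
\]
Since $|g|\le1$, clipping does not increase the distance to $g$. Hence
\[
\|g-H_{t+1}\|_2^2\le\|g-H_t\|_2^2-2\alpha\ip{g-H_t}{w_t-h_t}+\alpha^2(L+1)^2 .
\]
Take expectations and sum over $t$. The average of $\|g\|_\cC-\Exp\ip{g}{h_t}$ is at most $2\eta+1/(2\alpha R)+\alpha(L+1)^2/2\le3\eta$. Truncation adds at most $\eta$.
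\end{proof}

\section{A weak learning algorithm for classes that split}

Cut an input after position $j$ and write $z=(x,y)$, with $x=z_{\le j}$ and $y=z_{>j}$. For a function $e$, let $e_x$ denote the function $y\mapsto e(x,y)$. Let $E_j$ denote averaging over the first $j$ coordinates, so that $E_j[e]$ depends only on $y$. The symbol $\Exp$ is used for all other expectations.

Let $\cD$ be a class on the last $n-j$ coordinates. We say that $\cC$ \emph{splits over $\cD$ at $j$ with $K$ terms} if every $\phi\in\cC$ can be written as
\[
        \phi(x,y)=\sum_{a=1}^{K}u^a(y)\,\psi^a(x,y),
\]
where $|u^a|\le1$ and $\psi^a_x\psi^a_{x'}\in\cD$ for all $a,x,x'$. Nothing else is assumed about the $u^a$. The goal of this section is the following theorem.

\begin{theorem}\label{thm:lift}
There is an absolute constant $c$ with the following property. Let $n\ge1$, and suppose that for each $j\in[n]$ the class $\cC$ splits over $\cD_j$ at $j$ with $K$ terms. Given strong oblivious learners for the $\cD_j$ of accuracy $(\epsilon/2nK)^c$ and cost at most $S$, we obtain a strong oblivious learner for $\cC$ of accuracy $\epsilon$ and cost at most $(2nKS/\epsilon)^c$.
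\end{theorem}

Splitting is used only through the next inequality. It removes the factors $u^a$ by Cauchy--Schwarz, as in multiparty communication lower bounds \cite{bns92}.

\begin{lemma}\label{lem:cs}
If $\cC$ splits over $\cD$ at $j$ with $K$ terms, then every real function $e$ satisfies
\[
        \|e\|_\cC^2\le K^2\,\Exp_{x,x'}\|e_xe_{x'}\|_\cD ,
\]
where $x$ and $x'$ are independent random prefixes.
\end{lemma}

\begin{proof}
For a single term, $\ip{e}{u\psi}^2\le\|E_j[e\psi]\|_2^2=\Exp_{x,x'}\ip{e_xe_{x'}}{\psi_x\psi_{x'}}\le\Exp_{x,x'}\|e_xe_{x'}\|_\cD$. Take square roots and add over the terms.
\end{proof}

\subsection{Regression for Each Suffix}

The learner has one stage for each $j\in[n]$. In stage $j$ it builds a nonempty list $\bv_j$ of at most $T$ \emph{features}, which are functions $\zo^n\to\smp$. We regard the list as a column vector. Features depend on the whole input, not only on the prefix.

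Fix a suffix $y$. Let $V$ be the linear map that sends a coefficient vector $\bb$ to the function $\bv_j(\cdot,y)^\top\bb$, an element of the $L^2$ space of prefixes. On that space define
\[
        Q_j=(I+VV^*)^{-1},\qquad P_j=I-Q_j=V(I+V^*V)^{-1}V^* .
\]
Thus $P_j$ is ridge regression on the features and $Q_j$ gives its residual. Both are self-adjoint with spectrum in $[0,1]$. Applying them separately for every $y$ defines operators on functions of $z$, with
\begin{equation}\label{eq:P}
        P_jF=\bv_j^\top A_j\,E_j[\bv_jF],\qquad A_j=\bigl(I+E_j[\bv_j\bv_j^\top]\bigr)^{-1}.
\end{equation}
The matrix $A_j$ depends only on $z_{>j}$, and $\|A_j\|\le1$. Because $\mu$ is a product distribution, these operators have two further properties.
\begin{enumerate}
\item[(P1)] $P_j$ commutes with multiplication by any function of $z_{>j}$.
\item[(P2)] For $l\ge j$, we have $E_l[F'\,P_jF]=E_l[F\,P_jF']$ and $E_l[(P_jF)^2]\le E_l[F^2]$ pointwise. The same holds for $Q_j$.
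\end{enumerate}

\begin{lemma}\label{lem:progress}
If appending a feature $v$ to $\bv_j$ changes $Q_j$ to $Q_j^+$, then every $F$ satisfies
\[
        \ip{F}{Q_jF}-\ip{F}{Q_j^+F}\ge\tfrac12\bigl\|E_j[v\,Q_jF]\bigr\|_2^2 .
\]
\end{lemma}

\begin{proof}
For a fixed suffix, $VV^*$ increases by the rank-one operator $vv^*$. The Sherman--Morrison formula gives
\[
        E_j[F\,Q_jF]-E_j[F\,Q_j^+F]=\frac{E_j[v\,Q_jF]^2}{1+E_j[v\,Q_jv]} .
\]
The denominator is at most $2$. Average over the suffix.
\end{proof}

Put $g_0=g$ and $g_j=P_jg_{j-1}$. By (\ref{eq:P}), $g_j$ is a combination of features whose coefficients depend only on $z_{>j}$. In particular, the coefficients of $g_n$ are numbers. We will choose the features so that each $\|g_{j-1}-g_j\|_\cC$ is small.

\subsection{Evaluating a Product of Regressions}

Evaluating $g_j$ by nested sampling would take time exponential in $j$. Instead we move the operators from $g$ onto the features. Applying operators entrywise, define
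\[
        \bw_j=P_1P_2\cdots P_{j-1}\bv_j .
\]
By (P2), each entry $w$ of $\bw_j$ has $E_j[w^2]\le1$, and
\begin{equation}\label{eq:c}
        g_j=\bv_j^\top\bc_j,\qquad\mbox{where}\quad\bc_j=A_j\,E_j[\bw_j\,g].
\end{equation}

\begin{lemma}\label{lem:eval}
Fix the lists $\bv_1,\ldots,\bv_j$, and let $1/\zeta$ be a positive integer. From $\poly(n,T,1/\zeta)$ unlabeled samples one can define the following.
\begin{enumerate}
\item[(a)] A vector $\tilde\bw_j$ of functions bounded by $1/\zeta$, such that $\Exp\|\tilde w-w\|_1\le6\zeta$ for corresponding entries $\tilde w$ and $w$. It is evaluated without querying $g$.
\item[(b)] A vector $\tilde\bc_j$ of functions of $z_{>j}$, such that $\tilde g_j=\bv_j^\top\tilde\bc_j$ has $\Exp\|\tilde g_j-g_j\|_1\le8T^{3/2}\zeta$. Evaluating $\tilde\bc_j(y)$ queries $g$ only at points $(a,y)$, with $a$ among the prefixes of the samples.
\end{enumerate}
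Each evaluation takes $\poly(n,T,1/\zeta)$ bit operations and feature evaluations.
\end{lemma}

\begin{proof}
(a) For $2\le l\le j$ let
\[
        G_l=E_{l-1}[\bv_l\bv_{l-1}^\top]\,A_{l-1}.
\]
This matrix depends only on $z_{\ge l}$, and (\ref{eq:P}) says that $P_{l-1}\bv_l=G_l\bv_{l-1}$. Repeated use of (P1) gives, for $i\le l$,
\begin{equation}\label{eq:chain}
        P_i\cdots P_{l-1}\bv_l=G_l\cdots G_{i+1}\bv_i .
\end{equation}
In particular, $\bw_j=G_j\cdots G_2\bv_1$.

We will estimate each factor separately. For this to be stable, all partial products must be small at most points. Let $2\le i\le l\le j$. Since $G_l\cdots G_{i+1}$ does not depend on the first $i$ coordinates, (\ref{eq:chain}) gives
\[
        G_l\cdots G_i=E_{i-1}\bigl[(P_i\cdots P_{l-1}\bv_l)\,\bv_{i-1}^\top\bigr]\,A_{i-1}.
\]
Each entry of the averaged matrix has $L^2$ norm at most $1$, by (P2). Therefore
\begin{equation}\label{eq:partial}
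        \Exp_z\|G_l\cdots G_i\|^2\le T^2 ,
\end{equation}
however many factors there are.

Draw $a^1,\ldots,a^m$ from $\mu$ and let $\hat E_i[F](z)=\frac1m\sum_rF(a^r_{\le i},z_{>i})$. Define $\hat A_i$ and $\hat G_l$ by using $\hat E$ in place of $E$. At each $z$, every entry of an empirical matrix has variance at most $1/m$. We have $\|\hat A_i\|\le1$ and $\hat A_i-A_i=\hat A_i(A_i^{-1}-\hat A_i^{-1})A_i$, and also $\|E_{l-1}[\bv_l\bv_{l-1}^\top]\|\le T$. So at each $z$,
\begin{equation}\label{eq:est}
        \Exp\|\hat A_i-A_i\|^2\le T^2/m,\qquad
        \Exp\|\hat G_l-G_l\|^2\le(T+T^2)^2/m\le4T^4/m .
\end{equation}

Set $\Lambda=nT/\zeta$, $\theta=\zeta/(2n\Lambda^2T)$ and $m=4nT^4/(\theta\zeta)^2$. Apply Markov's inequality to (\ref{eq:partial}) and (\ref{eq:est}). With probability at least $1-2\zeta^2$ over $z$ and the sample, all partial products have norm at most $\Lambda$ and all the errors $\hat G_l-G_l$ have norm at most $\theta$. In that event, expand $\hat G_j\cdots\hat G_2$ in the errors. A term with $r$ errors contains $r+1$ partial products, some possibly empty. Since $n\theta\Lambda\le1$,
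\[
\|\hat G_j\cdots\hat G_2-G_j\cdots G_2\|
 \le\sum_{r\ge1}\binom nr\theta^r\Lambda^{r+1}\le2n\theta\Lambda^2=\zeta/T .
\]
Every entry of $\hat G_j\cdots\hat G_2\bv_1$ is then within $\zeta$ of the corresponding entry of $\bw_j$. Define $\tilde\bw_j$ by clipping these entries to $[-1/\zeta,1/\zeta]$. We get
\[
        \Exp\|\tilde w-[w]_{1/\zeta}\|_1\le\zeta+2\zeta^2\cdot(2/\zeta)=5\zeta ,
\]
and $\|w-[w]_{1/\zeta}\|_1\le\zeta$ by (\ref{eq:clip}).

(b) Draw an independent sample of size $m'=T\zeta^{-4}$, and use it to define $\tilde\bc_j=\hat A_j\hat E_j[\tilde\bw_jg]$. Then
\[
\tilde\bc_j-\bc_j=\hat A_j\bigl(\hat E_j[\tilde\bw_jg]-E_j[\bw_jg]\bigr)+(\hat A_j-A_j)E_j[\bw_jg].
\]
Average over $z$ and both samples. Each entry in the first parenthesis has mean absolute value at most $6\zeta+1/(\zeta\sqrt{m'})\le7\zeta$. The vector $E_j[\bw_jg]$ always has length at most $\sqrt T$. Hence $\Exp|\tilde\bc_j-\bc_j|\le7T\zeta+T^{3/2}/\sqrt{m'}\le8T\zeta$, and the claim follows from $|\bv_j|\le\sqrt T$.

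The computation inverts and multiplies $O(n)$ matrices of dimension at most $T$. Their entries come from averages of signs, so all numbers have polynomially many bits.
\end{proof}

\subsection{Finding the Features}

The weak learner {\tt WL} is shown in Figure~\ref{fig:wl}. Its parameters are chosen as follows. Given a positive integer $1/\eta$, let $B$ be the least power of two with $B\ge(5nK/\eta)^2$, and put
\[
        T=2B^2,\qquad L=6T^2/\eta .
\]
We assume strong oblivious learners ${\tt L}_j$ for $\cD_j$, of accuracy $B^{-3}$ and cost at most $S$. We write ${\tt L}_j(\rho,F)$ for the output with seed $\rho$ and oracle $F$. During stage $j$, the symbols $Q_j$ and $g_j$ refer to the current list.

\begin{figure}[t]
\noindent{\bf Input:} Parameter $\eta$, an oracle for $g$, learners ${\tt L}_1,\ldots,{\tt L}_n$\\
{\bf Output:} A circuit $w$ with $|w|\le L$
\begin{algo}
\algitem{0}{\bf for} $j=1,\ldots,n$ {\bf do}
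\algitem{1}$\bv_j\leftarrow$ the list containing only the constant $1$
\algitem{1}Draw $t_j$ uniformly from $\{0,\ldots,T-1\}$
\algitem{1}{\bf for} $t_j$ rounds {\bf do}
\algitem{2}With fresh samples, define $\tilde g_{j-1}$ and $\tilde g_j$ by Lemma~\ref{lem:eval}(b),\\
\hspace*{2em}each with expected $L^1$ error at most $1/(4B^3)$ (take $\tilde g_0=g$)
\algitem{2}$\tilde e\equiv[\tilde g_{j-1}-\tilde g_j]_B$
\algitem{2}Draw a random prefix $x'\in\zo^j$ and a seed $\rho$ for ${\tt L}_j$
\algitem{2}$v_x\equiv{\tt L}_j(\rho,\ \tilde e_x\tilde e_{x'}/B^2)$ for every $x\in\zo^j$
\algitem{2}Append $v$ to $\bv_j$
\algitem{1}{\bf end for}
\algitem{0}{\bf end for}
\algitem{0}Define $\tilde\bw_n=(\tilde w_a)_a$ by Lemma~\ref{lem:eval}(a) with $\zeta=\eta/(6T)$
\algitem{0}For each $a$, let $X_a$ be a fresh sample mean of $g\tilde w_a$ with standard deviation at most $\eta/T$
\algitem{0}{\bf return} $w\equiv\sum_a\sign(X_a)\,\tilde w_a$
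\end{algo}
\hrule
\caption{The weak learner {\tt WL}. The symbol $\equiv$ defines a function without tabulating it.}
\label{fig:wl}
\end{figure}

\begin{lemma}\label{lem:stage}
At the end of stage $j$ we have $\Exp\|g_{j-1}-g_j\|_\cC\le5K/\sqrt B$.
\end{lemma}

\begin{proof}
Consider one round and condition on everything before it. The residual $e=g_{j-1}-g_j=Q_jg_{j-1}$ is then fixed. By (P2) it satisfies $E_j[e^2]\le1$ pointwise. Thus (\ref{eq:clip}) gives $E_j[\,|e-[e]_B|\,]\le1/B$ pointwise. Since clipping is $1$-Lipschitz,
\[
        \Exp\|\tilde e-[e]_B\|_2^2\le2B\,\Exp\|\tilde e-[e]_B\|_1\le B^{-2}.
\]
Let $\Delta=\Exp\|E_j[ve]\|_2^2$, where $v$ is the new feature. As $|v|=1$, these two estimates imply
\begin{equation}\label{eq:three}
\Exp\|\tilde e-e\|_1\le\frac2B,\qquad
\bigl(\Exp\|\tilde e\|_2^2\bigr)^{1/2}\le2,\qquad
\bigl(\Exp\|E_j[v\tilde e]\|_2^2\bigr)^{1/2}\le\sqrt\Delta+\frac2B .
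\end{equation}

The seed $\rho$ is independent of $\tilde e$ and $x'$. So for fixed $\tilde e$, $x$ and $x'$, the guarantee of ${\tt L}_j$, multiplied by $B^2$, reads
\[
        \Exp_\rho\ip{v_x}{\tilde e_x\tilde e_{x'}}\ge\|\tilde e_x\tilde e_{x'}\|_{\cD_j}-1/B .
\]
Averaging over $x$, $x'$ and $\tilde e$ and using Lemma~\ref{lem:cs}, we obtain
\[
        \Exp\ip{E_j[v\tilde e]}{\tilde e_{x'}}\ge K^{-2}\,\Exp\|\tilde e\|_\cC^2-1/B .
\]
By Cauchy--Schwarz and (\ref{eq:three}), the left side is at most $2\sqrt\Delta+4/B$. Therefore
\begin{equation}\label{eq:round}
        \|e\|_\cC\le\Exp\|\tilde e\|_\cC+\frac2B\le K\Bigl(2\sqrt\Delta+\frac5B\Bigr)^{1/2}+\frac2B .
\end{equation}

Now imagine running the stage for $T$ rounds. The potential $\ip{g_{j-1}}{Q_jg_{j-1}}$ stays in $[0,1]$. By Lemma~\ref{lem:progress}, its conditional expected decrease in a round is at least $\Delta/2$. So the mean of $\Delta$, over the history and a uniformly random round, is at most $2/T=B^{-2}$. The actual stage stops at the beginning of a uniformly random round. The right side of (\ref{eq:round}) is increasing and concave in $\Delta$, so its mean is at most $K\sqrt{7/B}+2/B\le5K/\sqrt B$.
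\end{proof}

Each feature is defined through many values of earlier features, so a recursive evaluation would again take exponential time. Obliviousness is what prevents this.

\begin{lemma}\label{lem:cost}
The queries of {\tt WL} depend only on its seed, and its cost is $\poly(n,B,S)$.
\end{lemma}

\begin{proof}
Consider a feature $v$ created in a round of stage $j$. Let $Y$ be the query list of ${\tt L}_j$ for the seed $\rho$. It has at most $S$ elements and is the same for all prefixes. When $v$ is created, we store $\rho$ and the table
\[
        \tilde\bc_{j-1}(0,y),\quad\tilde\bc_{j-1}(1,y),\quad\tilde\bc_j(y),\quad\tilde e(x',y)\qquad(y\in Y).
\]
For $j=1$ we use $\bv_0=(1)$ and $\tilde\bc_0=g$. By Lemma~\ref{lem:eval}(b), the table has $\poly(n,B,S)$ bits. Filling it takes $\poly(n,B,S)$ bit operations and evaluations of earlier features. The points at which it needs $g$ are determined by $Y$ and the unlabeled samples.

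We claim that the stored data suffice to evaluate all existing features at any $z$ in time $\poly(n,B,S)$. For a feature $v$ of stage $j$, let $\Gamma_v$ be the circuit that ${\tt L}_j$ outputs for the prefix $z_{\le j}$. It has size at most $S$ and computes $v(z_{\le j},y)$ for \emph{every} suffix $y$. For a constant feature use the constant circuit. We construct the $\Gamma_v$ in the order in which the features were created.

To construct $\Gamma_v$, we need for each $y\in Y$ the value
\[
\tilde e(z_{\le j},y)=\Bigl[\bv_{j-1}(z_{\le j},y)^\top\tilde\bc_{j-1}(z_j,y)-\bv_j(z_{\le j},y)^\top\tilde\bc_j(y)\Bigr]_B ,
\]
where $\bv_j$ is the list as it stood before $v$ was appended. The coefficients are in the table. The value of a feature $v'$ of stage $j-1$ is $\Gamma_{v'}(z_j,y)$, and the value of an earlier feature $v'$ of stage $j$ is $\Gamma_{v'}(y)$. These circuits have already been constructed. We multiply by the stored number $\tilde e(x',y)/B^2$ and give the results to ${\tt L}_j$.

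Thus $\Gamma_v$ costs one run of ${\tt L}_j$, at most $2TS$ evaluations of circuits of size at most $S$, and polynomially much arithmetic. There are at most $nT$ features. Finally $v(z)=\Gamma_v(z_{>j})$, which proves the claim.

It follows that all tables can be filled in time $\poly(n,B,S)$. By Lemma~\ref{lem:eval}(a), the same bound covers the estimates $X_a$ and the evaluation of $w$. Evaluating $w$ needs no oracle and no new randomness, so it can be written as a circuit with polynomial overhead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Lemma~\ref{lem:stage} and the triangle inequality give $\Exp\|g-g_n\|_\cC\le5nK/\sqrt B\le\eta$. Let $\bb=E_n[\bw_ng]$, a vector of numbers $b_a=\ip{g}{w_a}$. By (\ref{eq:c}),
\[
        \|g_n\|_2^2=\bb^\top A_n(A_n^{-1}-I)A_n\bb\le|\bb|^2 .
\]
Hence $\|g_n\|_\cC\le\sum_a|b_a|$. By (\ref{eq:mean}) and Lemma~\ref{lem:eval}(a), the output of {\tt WL} satisfies
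\[
\Exp\ip{g}{w}\ \ge\ \Exp\sum_a|\ip{g}{\tilde w_a}|-\eta\ \ge\ \Exp\sum_a|b_a|-2\eta\ \ge\ \|g\|_\cC-3\eta .
\]
Also $|w|\le T\cdot6T/\eta=L$. Allowing for truncation, {\tt WL} is an oblivious $(4\eta,L)$-learner. Take $1/\eta=16\lceil1/\epsilon\rceil$, so that $B=O((nK/\epsilon)^2)$, and apply Lemmas~\ref{lem:cost} and~\ref{lem:boost}. All the polynomials involved are absolute and $2nK/\epsilon\ge2$, so one constant $c$ covers both the required accuracy $B^{-3}$ and the cost.
\end{proof}

\section{A Harmonic Sieve for bounded-read programs}

We apply Theorem~\ref{thm:lift} to two models, and then use the resulting learners as inner algorithms.

\subsection{Oblivious Branching Programs}

\begin{lemma}\label{lem:split}
Let $\pi$ be a read-$k$ schedule with $k\ge1$. Number the variables in the order of their last occurrences, with unread variables first. For every $j$ one can efficiently compute a read-$(k-1)$ schedule $\pi_j$ on the last $n-j$ variables such that $\cB(\pi,W)$ splits over $\cB(\pi_j,W^2)$ at $j$ with $W$ terms.
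\end{lemma}

\begin{proof}
Let $t$ be the last step that reads a variable of $x=z_{\le j}$, or $0$ if there is none. Let $\pi_j$ consist of those among the first $t$ steps that read a variable of $y=z_{>j}$. Every variable of $y$ that is read at all has its last occurrence after step $t$. Hence $\pi_j$ is read-$(k-1)$.

Suppose that $\phi$ is the $(p,p')$ entry of the matrix product. Then $\phi=\sum_{a=1}^Wu^a\psi^a$, where
\[
\psi^a=\bigl(M_0M_1(z_{i_1})\cdots M_t(z_{i_t})\bigr)_{p,a},\qquad
u^a=\bigl(M_{t+1}(z_{i_{t+1}})\cdots M_\ell(z_{i_\ell})\bigr)_{a,p'} .
\]
The function $u^a$ depends only on $y$ and is bounded by $1$. Fixing $x$ makes some factors of $\psi^a$ constant. Merging each of them into the factor before it shows that $\psi^a_x\in\cB(\pi_j,W)$. Taking tensor products of corresponding factors gives $\psi^a_x\psi^a_{x'}\in\cB(\pi_j,W^2)$. Both operations preserve the bound on products of consecutive factors.
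\end{proof}

\begin{theorem}\label{thm:main}
Given $W$ and a read-$k$ schedule $\pi$, the class $\cB(\pi,W)$ is agnostically learnable under any product distribution, from unlabeled samples and nonadaptive classical membership queries, in time
\[
        (2nW/\epsilon)^{2^{O(k)}}\poly(\log(2/\delta)).
\]
It also has a strong oblivious learner of accuracy $\epsilon$ and cost $(2nW/\epsilon)^{2^{O(k)}}$.
\end{theorem}

\begin{proof}
Put $N=2nW/\epsilon$. We show by induction on $k$ that there is a strong oblivious learner of cost at most $N^{a_k}$. When $k=0$, or when no variables remain, use (\ref{eq:mean}). Otherwise apply Lemma~\ref{lem:split} and Theorem~\ref{thm:lift} with $K=W$. The learners required have fewer than $n$ variables, width $W^2$ and accuracy $N^{-c}$. Their own parameter $N$ is therefore at most $N^{c+2}$. Allowing for the work on the schedule, which has length at most $kn$, we get
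\[
        a_k\le c(c+2)\,a_{k-1}+O(k).
\]
So $a_k=2^{O(k)}$.

To learn $f$ agnostically, use accuracy $\epsilon/2$. Let $\tau=\|f\|_{\cB(\pi,W)}$, and let $p$ be the probability that the output $h$ has $\ip{f}{h}\ge\tau-\epsilon$. Then $\tau-\epsilon/2\le\Exp\ip{f}{h}\le\tau-\epsilon+2p$, so $p\ge\epsilon/4$. Make $O(\epsilon^{-1}\log(2/\delta))$ independent runs, estimate their correlations to within $\epsilon/2$ on one fresh sample, and keep the best. With probability at least $1-\delta$, its correlation is at least $\tau-2\epsilon$. Its error is then at most $(1-\tau)/2+\epsilon$.
\end{proof}

A schedule is often supplied by the wiring of a circuit whose gates are unknown.

\begin{corollary}
Under any product distribution, the following classes are agnostically learnable with membership queries when the wiring is given.
\begin{enumerate}
\item Formulae with arbitrary binary gates in which each variable labels at most $k$ leaves, in time $(2n/\epsilon)^{2^{O(k)}}\poly(\log(2/\delta))$.
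\item Threshold circuits of fixed depth $d$ with polynomially bounded integer weights, in which every input and every gate has fan-out at most a fixed $b$, in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Evaluate a formula depth first, always starting with the larger subtree. The schedule depends only on the wiring. At most $\log_2(kn)+1$ bits are stored, so the width is at most $2kn$. A threshold circuit unfolds into a formula of depth $d$ in which each variable occurs at most $b^d$ times. Evaluating it depth first stores at most $d$ partial sums, which needs polynomial width.
\end{proof}

\subsection{Multihead Automata}

An \emph{$h$-head automaton} is a deterministic machine with $W$ states and $h$ read-only heads on the input, all starting at the left end. In one step each head moves by at most one position. The transition may depend on the state, the head positions and the scanned bits. The automaton halts on every input with an output in $\smp$. Such a machine need not be oblivious, and it may look at one bit arbitrarily often.

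\begin{theorem}\label{thm:heads}
Given only $h\ge1$, $r$ and $W$, the class of $h$-head automata with $W$ states that make at most $r$ head reversals on each input is agnostically learnable under any product distribution, from unlabeled samples and nonadaptive membership queries, in time
\[
        (2nW/\epsilon)^{(r+1)(2h)^{O(h)}}\poly(\log(2/\delta)).
\]
It also has a strong oblivious learner of accuracy $\epsilon$ and cost $(2nW/\epsilon)^{(r+1)(2h)^{O(h)}}$.
\end{theorem}

\begin{proof}
We work with slightly more general \emph{machines}. A machine has at most $U$ configurations, each of which determines the head positions. From a configuration and the scanned bits, it either moves to a configuration or halts with output in $\{-1,0,1\}$. A run that never halts has value $0$. A machine is a \emph{sweep} if each head has a direction against which it never moves. Let $\cS(h,m,U)$ be the class of products of at most $m$ functions computed by sweeps with at most $h$ heads and $U$ configurations. For $h=0$ these functions are constant.

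Suppose that the configurations of a machine are colored and that every run changes color fewer than $b$ times. Then its function is a sum of at most $(U+1)^b$ products, each of at most $b$ factors, where every factor is computed by a machine confined to one color. Indeed, sum over the possible sequences $\sigma_1,\ldots,\sigma_l$, with $l\le b$, of configurations at which the monochromatic stretches begin. For $i<l$, factor $i$ indicates that the run from $\sigma_i$ first leaves its color by entering $\sigma_{i+1}$. The last factor is the output of the run from $\sigma_l$ if that run halts within its color, and is $0$ otherwise. On any input, only the true sequence can contribute.

Fix a cut $j$, and color a configuration of a sweep by the set of heads at positions at most $j$. Each head crosses the cut at most once, so we may take $b=h+1$. A factor with the empty color depends only on $y$. In any other factor, some head reads only $x$. Once $x$ is fixed, such heads can be deleted, leaving a sweep on $y$ with at most $h-1$ heads. Expand a product of $m$ sweeps in this way, and collect the two kinds of factors into $u^a$ and $\psi^a$. This shows that $\cS(h,m,U)$ splits over $\cS(h-1,2m(h+1),U)$ at $j$ with $K=(U+1)^{m(h+1)}$ terms.

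Put $N=2n(U+1)^m/\epsilon$, so that $2nK/\epsilon\le N^{h+1}$. In Theorem~\ref{thm:lift}, the learners for $h-1$ heads then have their own parameter $N$ bounded by $N^{(c+2)(h+1)}$. By induction, $\cS(h,m,U)$ has a strong oblivious learner of cost $N^{a_h}$, where
\[
        a_h\le c(h+1)\bigl(1+(c+2)a_{h-1}\bigr).
\]
So $a_h=(2h)^{O(h)}$.

Finally, add to each configuration of the given automaton the direction in which each head last moved, initially to the right. This gives $U=2^hWn^h$. Color by the vector of directions. A run changes color at most $r$ times, and a machine confined to one color is a sweep. So the automaton computes a sum of at most $(U+1)^{r+1}$ members of $\cS(h,r+1,U)$. The class of automata therefore splits over the same classes as $\cS(h,r+1,U)$, with $K$ multiplied by $(U+1)^{r+1}$. Using this $K$ in the last application of Theorem~\ref{thm:lift} gives the stated cost. Agnostic learning follows as in Theorem~\ref{thm:main}.
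\end{proof}

\subsection{Disjunctions and Majorities}

Let $\cC_1,\ldots,\cC_m$ be classes covered by Theorem~\ref{thm:main} or Theorem~\ref{thm:heads}. They may have different schedules. Say that $f:\zo^n\to\smp$ has \emph{weight at most $s$} over these classes if there is a function
\[
        F=\sum_i\lambda_i\phi_i,\qquad\phi_i\in\cC_1\cup\cdots\cup\cC_m,\qquad\sum_i|\lambda_i|\le s,
\]
with $fF\ge1$ everywhere. A majority of an odd number $s$ of Boolean programs has weight at most $s$. A disjunction of $s$ of them has weight at most $2s-1$, as witnessed by $F=\sum_i\phi_i+s-1$. Such a function may read each variable $ks$ times in all. A term can be computed with any schedule that reads every variable, so all DNF formulae are included.

\begin{theorem}\label{thm:sieve}
Given $s$ and the classes $\cC_1,\ldots,\cC_m$, every function of weight at most $s$ over them can be learned to error $\epsilon$ under any product distribution, from unlabeled samples and nonadaptive membership queries. The time is $\poly(n,s,m,S,1/\epsilon,\log(2/\delta))$, where $S$ bounds the costs in Theorems~\ref{thm:main} and~\ref{thm:heads} at accuracy $\epsilon/(12sm)$. For fixed $k$, $h$ and $r$, this is polynomial in all remaining parameters.
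\end{theorem}

\begin{proof}
We use the version of the Sieve that matches correlations with a bounded function, as in Feldman \cite{f12}. If $|H|\le1$, then $f-H=f\,|f-H|$, and so
\[
        \Pr[\sign(H)\ne f]\le\|f-H\|_1\le\ip{f-H}{F}\le s\max_i\|f-H\|_{\cC_i}.
\]
Put $\eta=\epsilon/(12sm)$ and $H_0=0$. In round $t$, run the $m$ strong oblivious learners with accuracy $\eta$ on $(f-H_t)/2$. Let $w_t$ be the average of their outputs, and set $H_{t+1}=[H_t+\eta w_t]_1$. Conditioned on $H_t$,
\[
        \Exp\ip{f-H_t}{w_t}\ge\frac1m\sum_i\|f-H_t\|_{\cC_i}-2\eta\ge\frac{\|f-H_t\|_1}{sm}-2\eta .
\]
We also have $\|f-H_{t+1}\|_2^2\le\|f-H_t\|_2^2-2\eta\ip{f-H_t}{w_t}+\eta^2$. Let $R$ be the least power of two with $R\ge\eta^{-2}$. Summing over $t<R$ shows that the average of $\Exp\|f-H_t\|_1$ is at most $3\eta sm=\epsilon/4$. For a random $t$, the hypothesis $\sign(H_t)$ thus has error at most $\epsilon/2$ with probability at least $1/2$. Repeat $O(\log(2/\delta))$ times, estimate the errors to within $\epsilon/4$, and return the best hypothesis.
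\end{proof}

\section{Lower bounds}

We close by showing that two of the restrictions in Theorem~\ref{thm:main} are needed, even for quantum learners and noiseless labels. The arguments are adaptations of those of Kharitonov \cite{k93} and of Angluin and Kharitonov \cite{ak95}.

We assume that there are a constant $0<\alpha<1$ and a distribution on functions $F:\zo^m\to\smp$, each computed by a fan-in two circuit of depth $O(\log m)$, with the following property. For large $m$, no quantum circuit of size $2^{m^\alpha}$ making quantum membership queries distinguishes $F$ from a random function with advantage $1/4$. See \cite{bpr12,z12} for lattice-based candidates.

\begin{theorem}
Under this assumption, the following hold for quantum membership query learners that are given the schedule, with $\epsilon=\delta=1/10$.
\begin{enumerate}
\item For some $\beta>0$, deterministic read-$k$ oblivious programs of width five cannot be learned under the uniform distribution in time $n^{O(k^\beta)}$ for all $k$ and $n$.
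\item Deterministic read-twice oblivious programs of width five cannot be learned in polynomial time under all known, efficiently samplable distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
An algorithm that has made $t$ quantum queries to a random function predicts its value at a fresh uniform point with probability at most $1/2+O(t2^{-m/2})$ \cite{bbbv97}. A learner for $F$ predicts with probability at least $0.81$. Hence $F$ cannot be learned in time $2^{o(m^\alpha)}$.

By Barrington's theorem \cite{b89}, $F$ has a width-five program of length $m^d$ for some constant $d$. Pad it with identity steps so that its schedule consists of $m^d$ passes over $1,\ldots,m$. This schedule does not depend on $F$. The first claim follows with $n=m$, $k=m^d$ and $\beta=\alpha/(2d)$.

For the second claim, give each step its own variable, and arrange the variables in a matrix with $m^d$ rows and $m$ columns. A first pass reads by rows and runs the program for $F$. A second pass reads by columns and rejects unless every column is constant. It needs three states, namely one rejecting state and two that remember a bit. The resulting function is $F(x)$ if all rows equal $x$, and is $-1$ otherwise. A quantum query to it can be simulated with two queries to $F$. Learning it under the distribution that repeats a uniform $x$ in every row would learn $F$ in polynomial time.
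\end{proof}

We do not know whether the schedule must be given for a polynomial-time algorithm to exist. Nor do we know whether, for $k\ge2$, uniform quantum examples can replace membership queries as they do for DNF.

\begin{thebibliography}{99}
\small

\bibitem{ac02} M. Adcock and R. Cleve. A quantum Goldreich--Levin theorem with cryptographic applications. In {\em STACS}, 2002.

\bibitem{am88} N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. {\em J. Comput. Syst. Sci.}, 37, 1988.

\bibitem{a87} D. Angluin. Learning regular sets from queries and counterexamples. {\em Information and Computation}, 75, 1987.

\bibitem{ak95} D. Angluin and M. Kharitonov. When won't membership queries help? {\em J. Comput. Syst. Sci.}, 50, 1995.

\bibitem{bns92} L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. {\em J. Comput. Syst. Sci.}, 45, 1992.

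\bibitem{bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In {\em STOC}, 2025.

\bibitem{bpr12} A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. In {\em EUROCRYPT}, 2012.

\bibitem{b89} D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. {\em J. Comput. Syst. Sci.}, 38, 1989.

\bibitem{bbbkv00} A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. {\em J. ACM}, 47, 2000.

\bibitem{bbbv97} C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. {\em SIAM J. Comput.}, 26, 1997.

\bibitem{bj99} N. Bshouty and J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. {\em SIAM J. Comput.}, 28, 1999.

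\bibitem{cramer} M. Cramer et al. Efficient quantum state tomography. {\em Nature Communications}, 1:149, 2010.

\bibitem{f10} V. Feldman. Distribution-specific agnostic boosting. In {\em Innovations in Computer Science}, 2010.

\bibitem{f12} V. Feldman. Learning DNF expressions from Fourier spectrum. In {\em COLT}, 2012.

\bibitem{gg95} R. Gavald\`a and D. Guijarro. Learning ordered binary decision diagrams. In {\em ALT}, 1995.

\bibitem{g26} A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

\bibitem{gl89} O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In {\em STOC}, 1989.

\bibitem{gkm12} P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In {\em COLT}, 2012.

\bibitem{gv20} R. Gurjar and B. L. Volk. Pseudorandom bits for oblivious branching programs. {\em ACM Trans. Comput. Theory}, 12, 2020.

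\bibitem{j97} J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. {\em J. Comput. Syst. Sci.}, 55, 1997.

\bibitem{jty02} J. Jackson, C. Tamon, and T. Yamakami. Quantum DNF learnability revisited. In {\em COCOON}, 2002.

\bibitem{kk09} A. Kalai and V. Kanade. Potential-based agnostic boosting. In {\em NIPS}, 2009.

\bibitem{k23} A. Karchmer. Agnostic membership query learning with nontrivial savings: new results, techniques. arXiv:2311.06690.

\bibitem{k93} M. Kharitonov. Cryptographic hardness of distribution-specific learning. In {\em STOC}, 1993.

\bibitem{km93} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. {\em SIAM J. Comput.}, 22, 1993.

\bibitem{z12} M. Zhandry. How to construct quantum random functions. In {\em FOCS}, 2012.

\end{thebibliography}

\end{document}
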